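# Depth and Integrality Gap of Clique Projection Cuts for the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrêa, Delle Donne, Koch and Marenco generate cuts for the stable set polytope by projecting a sequence of cliques and lifting a clique inequality back to the input graph. We study the relaxation formed by all such cuts that use at most $r$ projections, with a free choice of cliques and exact lifting factors. Its integrality gap is measured in the worst case over nonnegative weights and graphs with at most $n$ vertices. For every fixed $\varepsilon>0$, this gap is $\Theta(\log n)$ whenever $2+\ln n/\ln\ln n\le r\le n^{1-\varepsilon}$. Reaching this level takes $\Omega(\log n/\log\log n)$ projections, and the gap is unbounded for every $r=o(n)$. The main tool is a structure theorem: in a graph of maximum degree $\Delta$ whose small subgraphs are sparse, $r$ projections produce only $O(r\Delta)$ coefficients larger than one.

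## 1. Introduction

A *stable set* of a graph $G=(V,E)$ is a set of vertices that spans no edge, and $STAB(G)$ is the convex hull of the incidence vectors of these sets. We write $\alpha(U)$ for the largest size of a stable set contained in $U\subseteq V$. For weights $c\ge 0$, we write $\alpha(G,c)$ for the largest weight of a stable set. A cutting-plane method bounds $\alpha(G,c)$ from above by optimizing over a family of valid inequalities. The worst ratio between this bound and $\alpha(G,c)$ is the *integrality gap* of the family (see [9] for this way of comparing inequalities). No improvement in the separation routine can overcome it.

The families studied here come from projection. Lovász and Plummer [11] introduced clique projection, and Mannino and Sassano [12] studied the case of an edge. Rossi and Smriglio [14] turned edge projection into a separation method for the *rank inequalities* $\sum_{v\in U}x_v\le\alpha(U)$, and Rebennack et al. [13] examined when the resulting cuts define facets. Corrêa, Delle Donne, Koch and Marenco [4] combined clique projection with a lifting lemma of Xavier and Campêlo [17]. They obtained two procedures, called basic and strengthened, which also produce non-rank inequalities. They gave sufficient conditions for facetness and reported good experimental bounds. The number of projections, which we call the *depth*, is a parameter of their method. To our knowledge, its effect on the integrality gap has not been analyzed. For lift-and-project operators, in contrast, the role of the number of rounds is a well-studied subject [1, 3].

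The closest earlier results concern rank inequalities, and are phrased in terms of the fractional chromatic number and the Hall ratio $\max_U|U|/\alpha(U)$. Dvořák, Ossona de Mendez and Wu [7] showed that the largest quotient of these two parameters on $n$ vertices lies between $\Omega(\log\log n)$ and $O(\log n)$. Steiner [16] raised the lower bound to $\Omega(\log n/(\log\log n)^3)$. Davies, Hatzel and Yepremyan [5] obtained an unbounded quotient with large girth and Hall ratio close to 2. Each of these lower bounds is a lower bound on the gap of the rank inequalities. They do not cover the procedures of [4], which are designed to go beyond rank inequalities.

We prove that, for $3\le r\le n$, the worst-case gap of the cuts of depth at most $r$ lies between
$$
\Omega\Big(\max\Big\{\frac{n^{1/(2r+3)}}{\ln n},\ \ln\frac nr\Big\}\Big)
\qquad\text{and}\qquad
\max\big\{2n^{1/(r-2)},\ 4+4\ln n\big\}.
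$$
Thus the gap falls to order $\log n$ at a depth of order $\log n/\log\log n$. Raising the depth from there to $n^{1-\varepsilon}$ gains at most a constant factor. The lower bounds hold for every rule of clique selection, even when both procedures are used together. The bound $\Omega(\ln(n/r))$ also survives the addition of all rank inequalities. The upper bound uses non-maximal cliques and exact lifting factors, so it describes the strength of the cuts and does not give an efficient algorithm.

The difficulty in the lower bound is that projections do not act locally. Three of them can make a sparse graph complete, and lifting factors of opposite signs can cancel. We show that, in a locally sparse graph of small degree, all cliques used before such a collapse lie in a small set of vertices. The proof associates a 2-SAT formula with the sequence of projections.

Section 2 recalls the procedures and states the main theorem. Section 3 proves the structure theorem, Section 4 the lower bounds, and Section 5 the upper bound. Section 6 discusses what remains open. The appendix contains a random graph construction adapted from [16].

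## 2. The Clique Projection Procedures and Their Relaxations

We identify stable sets with their incidence vectors and denote the family of them by $\mathcal S(G)$. For $W\subseteq V$, let $x_W=\sum_{v\in W}x_v$. The neighborhood $N_G(v)$ does not contain $v$.

**Definition 1 (Clique Projection [11, 4]).** Let $W$ be a clique of $G$ with $|W|\ge2$. The graph $G\mid W$ arises from $G$ by joining every two distinct vertices $u,v$ such that $W\subseteq N_G(u)\cup N_G(v)$.

A *sequence of depth $r\ge0$* consists of sets $W_1,\dots,W_{r+1}$ and graphs $G_0=G,G_1,\dots,G_r$. Each $W_t$ is a nonempty clique of $G_{t-1}$. The sets $W_1,\dots,W_r$ are distinct and have at least two vertices each, and $G_t=G_{t-1}\mid W_t$. Put
$$
\mathcal S_t=\{x\in\mathcal S(G)\mid x_{W_1}=\dots=x_{W_t}=1\}.
$$
Both procedures of [4] start from $f_r(x)=x_{W_{r+1}}$. For $t=r,\dots,1$, they compute
$$
\lambda_t=\max\{f_t(x)-1\mid x\in Q_t\},\qquad f_{t-1}(x)=f_t(x)+\lambda_t(x_{W_t}-1),
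$$
with $\max\emptyset=0$, and they output $f_0(x)\le1$. The *basic* and *strengthened* procedures take for $Q_t$, respectively,
$$
Q_t^B=\{x\in\mathcal S(G_{t-1})\mid x_{W_t}=0\}
\qquad\text{and}\qquad
Q_t^S=\{x\in\mathcal S_{t-1}\mid x_{W_t}=0\}.
$$
We call the output a *cut of depth $r$*. Its coefficients are integers.

**Lemma 1 ([4]).** *We have $\mathcal S_t\subseteq\mathcal S(G_t)$ and $Q_t^S\subseteq Q_t^B$. Both procedures output valid inequalities for $STAB(G)$.*

*Proof.* Suppose that a stable set of $G_{t-1}$ contains some $w\in W_t$. None of its vertices is adjacent to $w$, so it is still stable in $G_t$. The inclusions follow by induction.

For the basic procedure, we show by downward induction that $f_t\le1$ on $\mathcal S(G_t)$. This is clear for $t=r$. Let $x\in\mathcal S(G_{t-1})$. If $x_{W_t}=1$, then $x\in\mathcal S(G_t)$ and $f_{t-1}(x)=f_t(x)\le1$. Otherwise $x\in Q_t^B$ and $f_{t-1}(x)=f_t(x)-\lambda_t\le1$. For the strengthened procedure, replace $\mathcal S(G_t)$ by $\mathcal S_t$ throughout. ∎

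**Definition 2.** Let $R^B_r(G)$ be the set of points of $[0,1]^V$ that satisfy all cuts of depth at most $r$ of the basic procedure. Define $R^S_r(G)$ likewise for the strengthened procedure, and let $R^{BS}_r(G)=R^B_r(G)\cap R^S_r(G)$. The *gap* of a relaxation $R$ of $STAB(G)$ is
$$
\max_{c\ge0,\ c\ne0}\ \frac{\max\{c^\top x\mid x\in R\}}{\alpha(G,c)}.
$$
For $*\in\{B,S,BS\}$, let $\gamma^*(n,r)$ be the largest gap of $R_r^*(G)$ over all graphs with at most $n$ vertices.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for all integers $3\le r\le n$ and each $*\in\{B,S,BS\}$,*
$$
\kappa\max\Big\{\frac{n^{1/(2r+3)}}{\ln n},\ \ln\frac nr\Big\}
\ \le\ \gamma^*(n,r)\ \le\
\max\big\{2n^{1/(r-2)},\ 4+4\ln n\big\}.
$$

The lower bounds are Theorems 3 and 4, and the upper bound is Theorem 5. Substituting values of $r$ gives the following.

**Corollary 1.** *Fix $\varepsilon>0$, and let $n\to\infty$ with $r\ge3$.*

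1. *If $r\le\ln n/(5\ln\ln n)$, then $\gamma^*(n,r)/\ln n\to\infty$.*
2. *If $2+\ln n/\ln\ln n\le r\le n^{1-\varepsilon}$, then $\gamma^*(n,r)=\Theta(\log n)$, with constants depending only on $\varepsilon$.*
3. *If $r=o(n)$, then $\gamma^*(n,r)\to\infty$.*

## 3. The Reach of a Sequence of Clique Projections

Fix a sequence of depth $r$. Let $X_t=W_1\cup\dots\cup W_t$, with $X_0=\emptyset$. We call $Z_t=W_t\setminus X_{t-1}$ the $t$-th *class*. Our aim is to show that, in a sparse graph, $X_t$ stays small for as long as the projected graph has not collapsed.

### 3.1. An Extended Adjacency Relation

For each $v\in V$ we add a new element $\bar v$, attached to $v$ only. It records what the projections would do to a vertex whose only neighbor in the projected cliques is $v$.

Let $V^+=V\cup\{\bar v\mid v\in V\}$. Let $\sim_0$ be the symmetric relation on $V^+$ formed by the edges of $G$ and the pairs $v\bar v$. For $1\le t\le r$ and $p,q\in V^+$, *possibly equal*, put $p\sim_t q$ if either $p\sim_{t-1}q$ or
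$$
\text{every } w\in W_t \text{ satisfies } w\sim_{t-1}p \text{ or } w\sim_{t-1}q. \tag{1}
$$
An element $p$ is *dead at time $t$* if $p\sim_tp$. Rule (1) resembles directional path consistency in constraint satisfaction [6].

**Lemma 2.** *For $0\le t\le r$, the following hold.*

1. *If $p$ is dead at time $t$, then $p\sim_tq$ for all $q\in V^+$.*
2. *Distinct $u,v\in V$ satisfy $u\sim_tv$ if and only if they are adjacent in $G_t$.*
3. *No set in $\mathcal S_t$ contains a vertex that is dead at time $t$.*

*Proof.* If $p$ dies at step $j$, then $w\sim_{j-1}p$ for all $w\in W_j$. So (1) holds at step $j$ for every $q$, which proves item 1.

Item 2 follows by induction on $t$. If $u\sim_{t-1}v$, both conditions hold. Otherwise neither vertex is dead at time $t-1$, by item 1. Then (1) says precisely that $W_t\subseteq N_{G_{t-1}}(u)\cup N_{G_{t-1}}(v)$.

For item 3, we show by induction that $u\not\sim_tv$ for all $u,v$, equal or not, in a set $S\in\mathcal S_t$. This is clear for $t=0$. For $t\ge 1$, take $w\in S\cap W_t$. By induction $u\not\sim_{t-1}v$, and $w$ violates (1) for the pair $u,v$. ∎

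**Lemma 3.** *Let $t\le r$ and $p,q\in V^+$. Assume that every $w\in X_t$ with $w\sim_0p$ also satisfies $w\sim_0q$. If $y\in V^+$, $y\sim_tp$ and $y\not\sim_0p$, then $y\sim_tq$.*

*Proof.* We prove by induction on $i\le t$ that $y\sim_ip$ implies $y\sim_0p$ or $y\sim_iq$. It suffices to consider a relation $y\sim_ip$ created at step $i\ge1$. Every $w\in W_i$ then satisfies $w\sim_{i-1}y$ or $w\sim_{i-1}p$. In the second case $w\sim_{i-1}q$, by the induction hypothesis and the assumption on $X_t$. Hence $y\sim_iq$. ∎

The next lemma says that the relation is closed under a resolution rule.

**Lemma 4.** *Let $u,v$ be distinct vertices of a class $Z_j$, and let $j-1\le t\le r$. For all $p,q\in V^+$, if $p\sim_t\bar u$ and $q\sim_t\bar v$, then $p\sim_tq$.*

*Proof.* We use induction on $t$, starting at $t=j-1$. Since $u\notin X_{j-1}$, no vertex of $X_{j-1}$ is related to $\bar u$ at time 0. By Lemma 3, either $p=u$ or $p$ is related to every element at time $j-1$. The same holds for $q$ and $v$. The only remaining case is $p=u$ and $q=v$. These two vertices are related because $W_j$ is a clique of $G_{j-1}$.

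Now let $t\ge j$, and suppose that $p\not\sim_tq$. Then $p\not\sim_{t-1}q$, and some $w\in W_t$ satisfies $w\not\sim_{t-1}p$ and $w\not\sim_{t-1}q$. By Lemma 2(1), also $w\not\sim_{t-1}w$.

Put $p'=p$ if $p\sim_{t-1}\bar u$, and $p'=w$ otherwise. In the latter case the relation $p\sim_t\bar u$ was created by (1), so $w\sim_{t-1}\bar u$. Thus $p'\sim_{t-1}\bar u$ in both cases. In the same way, choose $q'\in\{q,w\}$ with $q'\sim_{t-1}\bar v$. The induction hypothesis gives $p'\sim_{t-1}q'$. But none of the pairs $(p,q)$, $(p,w)$, $(w,q)$, $(w,w)$ is related at time $t-1$, a contradiction. ∎

**Lemma 5.** *Let $m\le r$, and assume that some vertex of $V$ is not dead at time $m$. Then there is a set $Y\subseteq X_m$, with at most one vertex in each class, such that*
$$
u,v\in X_m,\ \ \bar u\sim_m\bar v\quad\Longrightarrow\quad u\in Y\ \text{ or }\ v\in Y .
$$
*Here $u=v$ is allowed.*

*Proof.* Consider the following 2-SAT formula on the variables $X_m$. It has a clause $u\vee v$ whenever $\bar u\sim_m\bar v$. It has a clause $\neg u\vee\neg v$ whenever $u\ne v$ lie in the same class. The true variables of a satisfying assignment form the required set.

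The implication graph has an arc $\neg u\to v$ whenever $\bar u\sim_m\bar v$, and an arc $u\to\neg v$ whenever $u\neq v$ lie in the same class. Every path alternates between these two kinds of arcs. By Lemma 4, a path $\neg u\to v\to\neg v'\to u'$ can be replaced by an arc $\neg u\to u'$. Therefore
$$
\text{a path from } \neg u \text{ to } u' \text{ implies } \bar u\sim_m\bar u'. \tag{2}
$$

Suppose that the formula is unsatisfiable. By the criterion of Aspvall, Plass and Tarjan [2], there is a variable $v$ with paths from $\neg v$ to $v$ and from $v$ to $\neg v$. By (2), the first path shows that $\bar v$ is dead at time $m$. The second path has the form $v\to\neg u\to\dots\to u'\to\neg v$, where $u,u'\ne v$ lie in the class of $v$. So $\bar u\sim_m\bar u'$, again by (2).

Now $\bar u'$ is related to both $\bar u$ and $\bar v$. Lemma 4, applied to $u,v$ with $p=q=\bar u'$, shows that $\bar u'$ is dead. Every element is then related to both $\bar u'$ and $\bar v$. Lemma 4, applied to $u',v$, shows that every element is dead at time $m$. This contradicts the assumption. ∎

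### 3.2. Cuts in Locally Sparse Graphs

**Definition 3.** A graph is *$s$-sparse* if every nonempty set $X$ of at most $s$ vertices spans fewer than $3|X|/2$ edges.

**Theorem 2.** *Let $G$ have maximum degree at most $\Delta$ and be $s$-sparse, where $s=4(r+1)(\Delta+3)$. Then every cut of depth at most $r$, from either procedure, has fewer than $s$ coefficients outside $\{-1,0,1\}$.*

*Proof.* Since $s$ increases with $r$, we may assume that the depth is exactly $r$. Let $m\le r$ be the last time at which some vertex of $V$ is not dead. It exists because nothing is dead at time 0. Take $Y$ from Lemma 5, so that $|Y|\le m$. For $t\le m+1$, call a vertex of $Z_t$ a *seed* if it has at most one $G$-neighbor in $X_{t-1}$.

*Step 1: there are at most $s/4$ seeds.* We claim that the seeds of $Z_t$ with no $G$-neighbor in $Y$ form a clique of $G$. This is clear for $t=1$. Let $t\ge2$, and suppose that two such seeds $u,v$ are not adjacent in $G$.

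Choose $u'\in X_{t-1}\setminus Y$ with $N_G(u)\cap X_{t-1}\subseteq\{u'\}$. If $u$ has a neighbor in $X_{t-1}$, take that neighbor. Otherwise take any vertex of $W_1\setminus Y$, which is nonempty because $|W_1|\ge2$. Choose $v'$ for $v$ in the same way.

We have $u\sim_{t-1}v$, since both vertices lie in $W_t$. Lemma 3 with $(p,q,y)=(u,\bar u',v)$ gives $v\sim_{t-1}\bar u'$. Also $\bar u'\not\sim_0v$, because $v\notin X_{t-1}$. So Lemma 3 with $(p,q,y)=(v,\bar v',\bar u')$ gives $\bar u'\sim_{t-1}\bar v'$. As $t-1\le m$ and $u',v'\notin Y$, this contradicts the choice of $Y$. The claim follows.

By sparsity, $G$ has no clique on four vertices. Hence the number of seeds is at most $m\Delta+3(m+1)\le s/4$.

*Step 2: $|X_{m+1}|<s$.* Suppose not. List the vertices of $Z_1,Z_2,\dots,Z_{m+1}$ class by class, and let $X$ consist of the first $s$ of them. At least $3s/4$ vertices of $X$ are not seeds. Each of these has at least two neighbors in earlier classes, and those neighbors lie in $X$. No edge is counted twice in this way. So $X$ spans at least $3s/2$ edges, contrary to sparsity.

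*Step 3: the coefficients outside $X_{m+1}$ lie in $\{-1,0,1\}$.* If $m=r$, they are zero. Let $m<r$. Then they agree with the coefficients of $f_{m+1}$, and all vertices of $V$ are dead from time $m+1$ on.

Consider the strengthened procedure. For $t\ge m+1$, a set in $\mathcal S_t$ would have to meet $W_1$, so $\mathcal S_t=\emptyset$ by Lemma 2(3). Thus $\lambda_t=0$ for $t\ge m+2$, and $f_{m+1}(x)=x_{W_{r+1}}$.

Consider the basic procedure. For $t\ge m+1$ the graph $G_t$ is complete by Lemma 2, so $\mathcal S(G_t)$ consists of $0$ and the unit vectors $e_v$. The function $f_r$ takes values in $\{0,1\}$ on these points. Suppose that $f_t$ does too, where $t\ge m+2$. If $f_t$ takes the value 1 on $Q_t^B$, then $\lambda_t=0$. Otherwise $\lambda_t=-1$, and $f_{t-1}$ equals 1 on $Q_t^B$ and agrees with $f_t$ on the other points. By induction, $f_{m+1}$ takes values in $\{0,1\}$ on these points. Its coefficients $f_{m+1}(e_v)-f_{m+1}(0)$ therefore lie in $\{-1,0,1\}$. ∎

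## 4. Two Lower Bounds on the Gap

It suffices to bound $\gamma^{BS}$, which is the smallest of the three quantities in Theorem 1. Every gap is at least 1, so we may ignore parameter values for which the claimed bound is at most 1.

### 4.1. Long Sequences

We need graphs that satisfy the hypotheses of Theorem 2 and on which rank inequalities are weak. The following lemma provides them. Its proof is a first moment calculation and is given in the appendix.

**Lemma 6.** *There is an $L_0$ such that, for all integers $L\ge L_0$ and $N\ge2^L$, there is a graph $G=(V,E)$ with $|V|\le2^{L+1}N$, together with weights $c\ge 0$, such that:*

1. *$G$ has maximum degree at most $4^L$;*
2. *$G$ is $(N/8^L)$-sparse;*
3. *$|U|\le\rho\,\alpha(U)$ for all $U\subseteq V$, where $\rho=81L^4/\ln L$;*
4. *$c_V\ge L/2$ and $\alpha(G,c)\le17\ln L/L^4$.*

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that $\gamma^{BS}(n,r)\ge\kappa\ln(n/r)$ for all $1\le r\le n$. The bound still holds if all rank inequalities are added to the relaxation.*

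*Proof.* Let $L=\lfloor\frac18\log_2(n/r)\rfloor$ and $N=2^{6L}r$. By taking $\kappa$ small, we may assume that $L\ge\max\{L_0,4\}$. The graph $G$ of Lemma 6 has at most $2^{7L+1}r\le n$ vertices. It is $8^Lr$-sparse, and
$$
8^Lr\ \ge\ s:=4(r+1)(4^L+3).
$$
So Theorem 2 applies with $\Delta=4^L$.

Let $x^*$ be the point with all coordinates equal to $1/(\rho+3)$. Let $a^\top x\le b$ be a cut of depth at most $r$, or a rank inequality. Put
$$
X=\{v\mid a_v\ge2\},\qquad U=\{v\mid a_v=1\}.
$$
Then $|X|<s$. Every nonempty subgraph of $G[X]$ has average degree less than 3, and hence a vertex of degree at most 2. It follows that $X$ can be partitioned into three stable sets. Validity of the inequality gives $a_X\le3b$. It also gives $\alpha(U)\le b$, so $|U|\le\rho b$. All other coefficients are nonpositive, and therefore
$$
a^\top x^*\le\frac{3b+\rho b}{\rho+3}=b .
$$
Thus $x^*$ belongs to the relaxation. Since $\rho+3\le82L^4/\ln L$, the gap is at least
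$$
\frac{c^\top x^*}{\alpha(G,c)}\ \ge\ \frac{L/2}{82\cdot17}\ =\ \frac{L}{2788}. \qquad∎
$$

### 4.2. Short Sequences

**Lemma 7.** *If $G$ has no odd cycle of length at most $2r+3$, then $(\frac12,\dots,\frac12)\in R_r^{BS}(G)$.*

*Proof.* It suffices to consider a sequence of depth exactly $r$. We show by induction on $t\le r$ that $G_t$ is triangle-free. By the induction hypothesis, $W_1,\dots,W_t$ have two vertices each. Let $T$ be any set of three vertices. Then $|X_t\cup T|\le2r+3$, so $G[X_t\cup T]$ has a proper 2-coloring.

Suppose that this coloring is proper in $G_{j-1}[X_t\cup T]$, where $j\le t$. Then $W_j$ has one vertex of each color. For two vertices of the same color, the vertex of $W_j$ with that color lies in neither neighborhood. So the two are not joined in $G_j$. The coloring therefore remains proper up to $G_t$, and $T$ is not a triangle of $G_t$.

At the point $(\frac12,\dots,\frac12)$ we now have $x_{W_t}=1$ for all $t\le r$. Hence $f_0=|W_{r+1}|/2\le1$ there, whatever the lifting factors are. ∎

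**Theorem 4.** *For all $n\ge3$ and $r\ge0$, we have $\gamma^{BS}(n,r)\ge n^{1/(2r+3)}/(40\ln n)$.*

*Proof.* We use the deletion argument of Erdős [8]. Let $g=2r+3$ and $d=n^{1/g}/2$. We may assume that $d\ge20\ln n$. Take the random graph on $n$ vertices with edge probability $d/n$.

The expected number of cycles of length at most $g$ is at most $\sum_{i=3}^gd^i/(2i)\le d^g/3\le n/24$. For $k=\lceil4n\ln n/d\rceil+1$, the expected number of stable sets of size $k$ is at most $(ne^{-d(k-1)/(2n)})^k\le n^{-k}$. So some outcome has at most $n/2$ such cycles and no such stable set.

Delete one vertex from each of these cycles. The remaining graph has at least $n/2$ vertices and stability number at most $5n\ln n/d$. By Lemma 7, its gap for unit weights is at least $d/(20\ln n)$. ∎

## 5. On the Tightness of the Lower Bounds

In this section $R_r(G)$ stands for either $R_r^B(G)$ or $R_r^S(G)$. To treat both procedures at once, we bound $\lambda_t$ from above over $Q_t^B$, and from below by exhibiting a member of $Q_t^S$.

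Let $T=\{y_1,y_2,y_3\}$ be a triangle, and project $T\setminus\{y_1\}$, $T\setminus\{y_2\}$, $T\setminus\{y_3\}$ in this order. The first projection joins $y_1$ to all other vertices, and the second does the same for $y_2$. The third clique is $\{y_1,y_2\}$, so the resulting graph is complete. Any nonempty set can then serve as the last clique of the sequence.

**Lemma 8.** *If $G$ contains a triangle, then every $x\in R_3(G)$ satisfies $x_U\le4\alpha(U)$ for all $U\subseteq V$.*

*Proof.* Let $U\neq\emptyset$. Take $W_t=T\setminus\{y_t\}$ for $t=1,2,3$, and $W_4=U\cup T$. We show that $0\le\lambda_t\le\alpha(U)$ for $t=3,2,1$.

The set $\{y_t\}$ lies in $Q_t^S$ and has $f_t=1$, so $\lambda_t\ge0$. The factors already computed are nonnegative. Hence every stable set $x$ satisfies $f_t(x)\le x_{U\cup T}\le\alpha(U)+1$, and $\lambda_t\le\alpha(U)$.

For $x\ge0$, the resulting cut implies $x_U\le1+\lambda_1+\lambda_2+\lambda_3\le4\alpha(U)$. ∎

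For a longer odd cycle, we use a negative lifting factor to cancel the loss in Lemma 8.

**Lemma 9.** *Let $C=v_0v_1\dots v_{2k+2}$ be an induced cycle of $G$, where $k\ge0$. Let $U$ be a nonempty set that is disjoint from $C$ and has no neighbor on $C$. Then both procedures generate $x_U\le\alpha(U)$ at depth $k+4$.*

*Proof.* Take $W_i=\{v_{2i-1},v_{2i}\}$ for $i=1,\dots,k$. By induction, $v_0$ is adjacent to $v_{2i+1}$ in $G_i$. So $T=\{v_0,v_{2k+1},v_{2k+2}\}$ is a triangle of $G_k$. Name its vertices $y_1,y_2,y_3$, and continue with
$$
W_{k+1}=T,\qquad W_{k+1+j}=T\setminus\{y_j\}\ \ (j=1,2,3),\qquad W_{k+5}=U .
$$
This is a sequence of depth $k+4$, because $G_{k+4}$ is complete.

Let $\beta=\alpha(U)-1\ge 0$, and let $S$ be a largest stable set in $U$. Put $A=\{v_1,v_3,\dots,v_{2k-1}\}$ and $A'=\{v_2,v_4,\dots,v_{2k}\}$. The three sets
$$
S\cup A'\cup\{v_0\},\qquad S\cup A\cup\{v_{2k+1}\},\qquad S\cup A\cup\{v_{2k+2}\}
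$$
are stable and meet each of $W_1,\dots,W_{k+1}$.

We claim that $\lambda_t=\beta$ for $t=k+1+j$, taking $j=3,2,1$ in turn. Every $x\in Q_t^B$ has $x_T\le1$, so $f_t(x)-1\le x_U-1\le\beta$. Among the three sets above, the one containing $y_j$ lies in $Q_t^S$ and attains this value. This proves the claim, and
$$
f_{k+1}(x)=x_U+\beta(2x_T-3).
$$
On $Q^B_{k+1}$ we have $f_{k+1}(x)-1=x_U-1-3\beta\le-2\beta$, with equality at $S\cup A\in Q^S_{k+1}$. Thus $\lambda_{k+1}=-2\beta$ and $f_k(x)=x_U-\beta$.

This function is at most 1 on all stable sets. For $i\le k$, it equals 1 at $S\cup\{v_1,v_3,\dots,v_{2i-3}\}\in Q_i^S$. Hence $\lambda_k=\dots=\lambda_1=0$, and the output is $x_U\le\beta+1$. ∎

For example, let $G$ be the disjoint union of a triangle and a 5-cycle with vertex set $U$. The lifting factors are $(\lambda_1,\dots,\lambda_4)=(-2,1,1,1)$. The triangle disappears from the output, which is $x_U\le2$.

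We also need two standard estimates. The first is a form of the logarithmic bound noted in [7]. The second is a ball-growing argument in the spirit of [10].

**Lemma 10.** *Let $G$ have at most $n$ vertices, and let $c\ge0$.*

1. *If $x\ge0$ and $x_U\le K\alpha(U)$ for all $U\subseteq V$, then $c^\top x\le K(1+\ln n)\,\alpha(G,c)$.*
2. *If $G$ has no odd cycle of length at most $2k+1$, then $c_V\le2n^{1/(k+1)}\alpha(G,c)$.*

*Proof.* Assume that $c\neq0$. For item 1, scale $c$ so that $\alpha(G,c)=1$, and let $U_\theta=\{v\mid c_v>\theta\}$. Then $\alpha(U_\theta)\le\min\{n,1/\theta\}$, and
$$
c^\top x=\int_0^1x_{U_\theta}\,d\theta\le K\int_0^1\min\{n,1/\theta\}\,d\theta=K(1+\ln n).
$$

For item 2, let $B_i$ be the ball of radius $i$ around a vertex of largest weight. Since $c_{B_{k+1}}\le n\,c_{B_0}$, some $i\le k$ satisfies $c_{B_{i+1}}\le n^{1/(k+1)}c_{B_i}$. The graph $G[B_i]$ is bipartite, because an edge inside a distance layer would give an odd cycle of length at most $2k+1$. Keep its heavier side, delete $B_{i+1}$, and repeat in the remaining graph. The vertices kept form a stable set of weight at least $c_V/(2n^{1/(k+1)})$. ∎

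**Theorem 5.** *If $r\ge3$ and $G$ has at most $n$ vertices, then the gap of $R_r(G)$ is at most $\max\{2n^{1/(r-2)},\,4+4\ln n\}$.*

*Proof.* Let $x\in R_r(G)$ and $\alpha(G,c)=1$. Recall that $0\le x_v\le1$ for all $v$. If $G$ is bipartite, then $c^\top x\le c_V\le2$. If $G$ contains a triangle, then Lemmas 8 and 10(1) give $c^\top x\le4+4\ln n$.

Otherwise let $C$ be a shortest odd cycle. It is induced and has length $2k+3$ for some $k\ge1$. By Lemma 10(2), $c^\top x\le2n^{1/(k+1)}$. This suffices if $k+1\ge r-2$ or $k+1\ge\log_2n$.

We may therefore assume that $k+4\le r$ and $k+1<\log_2n$. Let $D$ be the union of the neighborhoods of the vertices of $C$. It contains $C$. As $G$ is triangle-free, $D$ is a union of $2k+3$ stable sets, so $c_D\le2k+3$. By Lemma 9, $x$ satisfies all rank inequalities of $G-D$. Lemma 10(1) now gives
$$
c^\top x\le(2k+3)+(1+\ln n)<2\log_2n+2+\ln n\le4+4\ln n. \qquad∎
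$$

Since $R_r^{BS}(G)\subseteq R_r(G)$, this completes the proof of Theorem 1.

## 6. Conclusions

For depths between $2+\ln n/\ln\ln n$ and $n^{1-\varepsilon}$, the basic procedure, the strengthened procedure and their combination all have worst-case gap $\Theta(\log n)$. By Theorem 3 and Lemma 10(1), this is also the order of the worst-case gap of the rank inequalities alone. In this range, therefore, neither the non-rank cuts nor a better rule for selecting cliques can improve the guarantee by more than a constant factor. This is a statement about weighted instances. For unit weights, Lemma 8 shows that three projections already give a factor of 4 in every graph with a triangle.

Our bounds do not match for $r=n^{1-o(1)}$, where the gap lies between $\Omega(\log(n/r))$ and $O(\log n)$. In particular, we do not determine whether the gap is bounded when the depth is unrestricted.

## Appendix A. Sparse Graphs with Weak Rank Inequalities

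We prove Lemma 6. The parts of geometrically growing size, their weights, and the counting in A.3 follow Steiner [16]. His parts are stable sets. We also place edges inside the parts and raise the density, so that Shearer's theorem applies. This avoids the factor $(\log\log n)^3$ lost in [16].

Take disjoint sets $V_1,\dots,V_L$ with $|V_i|=n_i=2^iN$. Their total size is $n'<2^{L+1}N$. Give each $v\in V_i$ the weight $c_v=1/n_i$, so that the total weight is $L$. Join each pair $u,v$ independently with probability
$$
p_{uv}=L^4(c_u+c_v)\le L^4/N .
$$
Below, $o(1)$ and "with high probability" refer to $L\to\infty$, uniformly in $N\ge2^L$.

The graph $G$ is obtained by deleting all vertices of degree greater than $4^L$, so item 1 of the lemma holds. Every vertex has expected degree at most $L^4(2^L+L)$, and is therefore deleted with probability $o(1)$. By Markov's inequality, the remaining weight is at least $L/2$ with high probability. The other assertions pass to induced subgraphs. It suffices to show that each holds with high probability before the deletion.

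### A.1. Sparsity

Let $1\le k\le N/8^L$ and $\ell=\lceil3k/2\rceil$. Note that $kL^4/N\le1$. The probability that some set of $k$ vertices spans at least $\ell$ edges is at most
$$
\Big(\frac{en'}k\Big)^k\Big(\frac{ek^2}{2\ell}\cdot\frac{L^4}N\Big)^{\ell}
\le\Big(\frac{en'}k\Big)^k\Big(\frac{kL^4}N\Big)^{3k/2}
\le\big(2eL^62^{-L/2}\big)^k .
$$
The sum over $k\ge1$ is $o(1)$. This proves item 2.

### A.2. Stable Sets in Induced Subgraphs

Inside $V_i$ the edge probability is $2L^4/n_i$. Let $1\le k\le n_i/L^2$, and put $y=kL^2/n_i\le1$. The probability that some $k$-subset of $V_i$ spans at least $10L^2k$ edges is at most
$$
\Big[\frac{eL^2}{y}\Big(\frac{ey}{10}\Big)^{10L^2}\Big]^k\le\Big[eL^2\Big(\frac e{10}\Big)^{10L^2}\Big]^k .
$$
The sum over $k$ and $i$ is $o(1)$. Also, the expected number of triangles lying inside a part is at most $L(2L^4)^3/6$ in total. So, with high probability, the following hold for all $i$:

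- (I) every nonempty subset of $V_i$ of size at most $n_i/L^2$ induces a graph of average degree less than $20L^2$;
- (II) $V_i$ contains at most $L^{14}$ triangles.

We use Shearer's theorem [15] in the following form. If $D\ge e^2$, then a triangle-free graph with $k$ vertices and average degree at most $D$ has a stable set of size at least $k\ln D/(2D)$.

Let $U$ be any set of vertices, and put $U_i=U\cap V_i$. Call $i$ *small* if $|U_i|\le n_i/L^2$, and *large* otherwise.

If $i$ is small, then (I) and Turán's theorem give $|U_i|\le(20L^2+1)\alpha(U)$.

If $i$ is large, choose $\lfloor n_i/L^2\rfloor$ vertices of $U_i$, and delete one vertex from each triangle among them. By (II), at least $n_i/(2L^2)$ vertices remain when $L$ is large. By (I) and Shearer's theorem with $D=20L^2$,
$$
\alpha(U)\ge\frac{n_i}{2L^2}\cdot\frac{2\ln L}{40L^2}=\frac{n_i\ln L}{40L^4}.
$$
The sum of $n_i$ over the large indices is at most twice its largest term. Hence, for large $L$,
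$$
|U|\le\Big(\frac{80L^4}{\ln L}+L(20L^2+1)\Big)\alpha(U)\le\frac{81L^4}{\ln L}\,\alpha(U).
$$
This proves item 3.

### A.3. The Weighted Stability Number

Call a nonempty set $S$ *thick* if each intersection $S\cap V_i$ is either empty or of size at least $n_i/L^5$. Suppose that some stable set has weight greater than $17\ln L/L^4$. Remove every intersection of size less than $n_i/L^5$. This costs weight at most $L^{-4}$, and leaves a thick stable set of weight at least $16\ln L/L^4$.

For large $L$, every thick set has size $k\ge2$. For a given $k$, there are at most $L^k$ choices for the sizes $k_i=|S\cap V_i|$. Each choice gives at most $\prod_i\binom{n_i}{k_i}\le(eL^5)^k$ thick sets. So there are at most $L^{7k}$ thick sets of size $k$.

A set $S$ of size $k\ge2$ and weight at least $16\ln L/L^4$ is stable with probability at most
$$
\exp\Big(-\sum_{\{u,v\}\subseteq S}p_{uv}\Big)=\exp\big(-L^4(k-1)c_S\big)\le L^{-8k}.
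$$
Therefore the probability that a thick stable set of that weight exists is at most $\sum_{k\ge2}L^{-k}=o(1)$. This proves item 4 and completes the proof of Lemma 6. ∎
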